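\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}

\title{Randomized Pathways Between Impassable Regions:\\
The Optimal Maximum-Cost Ratio Is $3/(2+k)$ for $k\ge1/9$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pathway problem of Chan, Lin, and Wang. An obstacle splits a line segment into two regions, agents hold private locations, and a planner builds one pathway whose traversal costs $k\in[0,1)$ per unit length. They showed that the best maximum-cost approximation ratio of a randomized strategyproof (SP) mechanism, in the worst case over obstacle positions, lies between $\frac{3+2k}{2+3k}$ and $\frac2{1+k}$, and asked whether either bound can be improved. We prove that, for any $n\ge2$ agents, this ratio is exactly $\frac3{2+k}$ whenever $k\ge\frac19$. For $k<\frac19$, we place it between $\frac3{2+k}$ and $\frac{5+9k}{3+11k}$. Both upper bounds come from one mechanism, which is group strategyproof in expectation and randomizes over at most four pathways. In particular, randomization beats every deterministic SP mechanism for every $k\in[0,1)$. Finally, we reduce the randomized maximum-cost upper bound in the zero-cost real-line pathway model of [Chan and Wang, AAMAS 2023] from $2$ to $\frac{13}8$. The same bound holds for facility location on a line with a prelocated facility, where it also improves on the ratio $\frac53$ known for agents on one side of that facility.
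\end{abstract}

\section{Introduction}

A river or a protected area can leave residents far from the only facility on their side, even when another facility stands just across it. A new crossing helps, but each resident would like it to start at their own door. A planner who wants to shorten the longest trip must therefore choose the crossing in a way that gives nobody a reason to misreport where they live.

\paragraph*{Existing Bounds for Connecting Impassable Regions}
Chan, Lin, and Wang~\cite{CLW} model this task on the interval $[0,1]$, with a facility at each end and an obstacle in between. Each agent either travels to the facility in its own region or takes the new pathway to the other one. The pathway costs $k\in[0,1)$ per unit length. For maximum cost, they show that the best deterministic strategyproof (SP) ratio is $\frac2{1+k}$. For randomized mechanisms, they prove a lower bound of $\frac{3+2k}{2+3k}$ and leave the gap open. It was not known whether randomization helps for any value of $k$.

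The difficulty comes from the direct route. The usual approach to maximum cost is to randomize over the interval spanned by the agents. Here, agents close to their own facility must be left out of that interval, since a pathway near them is of little use to the others. The mechanism thus has to decide whom to include, and this decision can itself be manipulated.

\subsection{Our Contributions}

All randomized incentive guarantees below are in expectation. As in \cite{CLW}, ratios in the obstacle model are taken in the worst case over obstacle positions. Table~\ref{tab:bounds} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccccc}
\toprule
&&$k=0$&$k=\frac1{20}$&$k=\frac19$&$k=\frac14$&$k=\frac12$\\
\midrule
Upper bound of \cite{CLW}&$\frac2{1+k}$&2.000&1.905&1.800&1.600&1.333\\
Upper bound, Theorem~\ref{thm:upper}&$\rho(k)$&1.667&1.535&\bf1.421&\bf1.333&\bf1.200\\
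Lower bound, Theorem~\ref{thm:lower}&$\frac3{2+k}$&1.500&1.463&\bf1.421&\bf1.333&\bf1.200\\
Lower bound of \cite{CLW}&$\frac{3+2k}{2+3k}$&1.500&1.442&1.381&1.273&1.143\\
\bottomrule
\end{tabular}
\caption{Maximum-cost bounds for randomized SP mechanisms in the obstacle model ($n\ge2$).}
\label{tab:bounds}
\end{table}

\begin{itemize}
\item We construct a group-strategyproof (GSP) mechanism, \textsc{FourPoint}, whose maximum-cost ratio is at most
\[
\rho(k)=\max\left\{\frac3{2+k},\ \frac{5+9k}{3+11k}\right\}
\]
for every $n$ and every $0\le k<1$. This is always strictly below the deterministic optimum.

\item For $n\ge2$, no randomized SP mechanism has a ratio below $\frac3{2+k}$. Hence \textsc{FourPoint} is optimal for $k\ge\frac19$, and requiring GSP instead of SP costs nothing in this range. For $k<\frac19$, our bounds do not match.

\item For the real-line pathway model of Chan and Wang~\cite{CW}, we give a randomized SP $\frac{13}8$-approximation for maximum cost, improving on the bound of $2$ in \cite{CLW,QFL}. The mechanism also applies to the prelocated-facility model on a line of Qin, Fang, and Liu~\cite{QFL}. It improves both their general bound of $2$ and their one-sided bound of $\frac53$.
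\end{itemize}

\subsection{Related Work}

\paragraph*{Randomized Facility Location.}
Procaccia and Tennenholtz~\cite{PT} obtain the optimal maximum-cost ratio $\frac32$ for one facility on a line by choosing the two extreme reports and their midpoint with probabilities $\frac14,\frac14,\frac12$. For two facilities, they obtain $\frac53$ with probabilities $\frac12,\frac16,\frac13$. Our lotteries build on their idea that mass at the extremes cancels the gain from moving the midpoint, and at $k=0$ we recover the latter probabilities. The fourth point of our lottery and the rule for choosing its interval are new. The traversal cost acts like an entrance fee that depends on the location. Ma, Xiao, Bai, and Khoussainov~\cite{MXBK} study such fees in the worst case over fee functions.

\paragraph*{Pathways and Prelocated Facilities.}
The closest work is \cite{CLW}. We use its lower bounds on the optimal cost, and we deter the unserved region from lying in the same way as its \textsc{CriticalExtreme} mechanism. Our lower bound uses its three profiles, and the improvement comes from weighting the two agents differently. Chan, Lin, Qin, and Wang~\cite{CLQW} treat a related model in which every agent must cross the obstacle. Our real-line mechanism starts from the one-sided mechanism of \cite{QFL}, from which we take the thresholds $\frac13$ and $\frac23$. The deterministic mechanism of \cite{QFL} builds beyond the farthest agent to deter the opposite side. We also do so to prevent manipulation within one side.

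\section{Preliminaries}

\paragraph{Models.}
There are $n$ agents with locations $x_i\in[0,1]\setminus\{o\}$, where $o\in(0,1)$ is the obstacle. A pathway is a pair $(a,b)\in[0,o)\times(o,1]$. For a fixed $k\in[0,1)$, the cost of agent $i$ is
\[
\begin{cases}
\min\{x_i,\ |x_i-a|+k(b-a)+1-b\},&x_i<o,\\
\min\{1-x_i,\ |x_i-b|+k(b-a)+a\},&x_i>o.
\end{cases}
\]
We call the two terms of the minimum the \emph{direct cost} and the \emph{pathway cost}. We write $MC$ for the largest cost of an agent and $OPT$ for its minimum over all pathways.

\paragraph{Randomized Mechanisms.}
A randomized mechanism maps the reports to a distribution over pathways. An agent may report any location in its own region. The mechanism is SP if no agent can lower its expected cost by misreporting. It is GSP if no coalition has a joint misreport that strictly lowers the expected cost of every member. It is a $\rho$-approximation if $\E[MC]\le\rho\,OPT$ for every obstacle and every profile.

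\paragraph{Coordinates.}
Put $A=1+k$ and $B=1-k$. Let $t_i$ be the direct cost of agent $i$, and let $s_i=1-t_i$ be its distance to the opposite facility. To study one region, we describe a pathway by $(\sigma,z)=(1-a,1-b)$ for the left region and by $(\sigma,z)=(b,a)$ for the right region. An agent of that region at $s=1-t$ has pathway cost
\begin{equation}\label{eq:cost}
\max\{A\sigma-s,\ s-B\sigma\}+Bz=ks+\ell_s(\sigma)+Bz,
\end{equation}
where $\ell_s(\sigma)=\max\{A(\sigma-s),\,B(s-\sigma)\}$. Its favorite pathway is $(s,0)$, and moving $\sigma$ away from $s$ never helps it. Define the decreasing function
\[
\lambda(\sigma)=\frac{1-B\sigma}2.
\]
Since $s-B\sigma=2\lambda(\sigma)-t$, an agent with $t\le\lambda(\sigma)$ pays its direct cost. The same identity gives $\min\{t,s-B\sigma\}\le\lambda(\sigma)$.

\paragraph{A Basic Lemma.}
Call the region containing an agent of largest direct cost \emph{served}, breaking ties in favor of the left. Let $u$ be the smallest $s_i$ in the served region. Let $T$ be the largest direct cost in the other region, with $T=0$ if it is empty. Then $T\le1-u$ and $T\le\frac12$. Put
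\[
D(u,v)=\frac{Av-Bu}2.
\]
The next lemma restates bounds from \cite[Section 4.1]{CLW}.

\begin{lemma}\label{lem:opt}
We have $OPT\ge T$, and $OPT\ge\min\{t_i,D(u,s_i)\}$ for every served agent $i$.
\end{lemma}
\begin{proof}
By \cite[Lemma 2]{CLW}, no pathway strictly improves on the direct costs of agents in both regions. This gives the first bound. If agent $i$ or the agent at $u$ pays its direct cost, then $MC\ge t_i$. Otherwise their costs are at least $s_i-B\sigma$ and $A\sigma-u$. Averaging with weights $\frac A2$ and $\frac B2$ gives $D(u,s_i)$.
\end{proof}

\section{Randomized Strategyproof Mechanisms}

Our mechanism draws $\sigma$ from a lottery on an interval $[u,v]$. We first define the lottery, then the rule for choosing $v$, and finally prove the lower bound. Throughout, $d=v-u$.

\subsection{A Four-Point Lottery}

Set
\[
\mu=A\max\left\{1,\frac2{1+9k}\right\},\qquad
\epsilon=\frac{k\mu}A,\qquad
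q=\max\left\{\frac12,2k\right\},\qquad
\nu=\frac\epsilon q.
\]
Thus $\mu=A$ and $\epsilon=k$ when $k\ge\frac19$. Substitution gives
\begin{equation}\label{eq:rho}
\rho:=\rho(k)=\frac{A+2\mu}{A(1+\mu)}=1+\frac{B\mu}{A(1+\mu)}<\frac2A.
\end{equation}
If $k\ge\frac14$, then $\nu=\frac12$. If $k<\frac14$, then $q=\frac12$, $2k\le\nu=2\epsilon<\frac12$, and $\mu+4\nu=\mu(1+9k)/A\ge2$. In both cases,
\begin{equation}\label{eq:param}
A\le\mu\le2,\qquad \nu\le\min\{\tfrac12,2\epsilon\},\qquad 2-\mu\le4\nu.
\end{equation}

For $0\le u\le v$, the lottery $\Lambda(u,v)$ chooses among four points with probabilities proportional to the following weights, whose sum is $1+\mu$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
\text{point}&\sigma_0=u&\sigma_1=\max\{u,\frac{u+v}2-\nu u\}&\sigma_2=\frac{u+v}2&\sigma_3=v\\ \hline
\text{weight}&\mu-\frac A2&q&A-q&\frac B2
\end{array}
\]
We have $\sigma_0\le\sigma_1\le\sigma_2\le\sigma_3$, and every point is nondecreasing in both $u$ and $v$. The mean satisfies
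\begin{equation}\label{eq:mean}
(1+\mu)\E[\sigma]=\mu u+v-q\min\{d/2,\nu u\}.
\end{equation}
Write $g_{u,v}(s)=\E_{\sigma\sim\Lambda(u,v)}[\ell_s(\sigma)]$.

\begin{lemma}\label{lem:excess}
If $\frac{u+v}2\le s\le v$, then $g_{u,v}(s)\le(\rho-1)(As-u)$.
\end{lemma}
\begin{proof}
Here $\sigma_2\le s\le\sigma_3$ and $q(\sigma_2-\sigma_1)\le\epsilon u$. Hence
\begin{align*}
(1+\mu)g_{u,v}(s)
&\le B\left[\left(\mu-\frac A2\right)(s-u)+A\left(s-\frac{u+v}2\right)+\epsilon u\right]+\frac{AB}2(v-s)\\
&=B[\mu(s-u)+\epsilon u]=\frac{B\mu}A(As-u).
\end{align*}
Now apply \eqref{eq:rho}.
\end{proof}

An agent can always lower $u$ by reporting a location nearer the obstacle. If $v$ fell too quickly in response, this would be profitable. The level curves of the following potential describe a safe response:
\begin{align}
\Pi(u,v)&=D(u,v)+\tfrac12\min\{(2-\mu)u,\ d+2\nu u\}\label{eq:pi1}\\
&=\tfrac12\min\{Av-(\mu-A)u,\ (2+k)v-(2-k-2\nu)u\}.\label{eq:pi2}
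\end{align}
By \eqref{eq:param}, $\Pi\ge D$, and $\Pi$ is strictly increasing in $v$ and nonincreasing in $u$. On short intervals, $\sigma_1$ merges with $\sigma_0$. The extra mass at $u$ then permits the steeper level curves of the second term. This is the purpose of the point $\sigma_1$.

\begin{lemma}\label{lem:mono}
If $0\le u'\le u\le s\le\min\{v,v'\}$ and $\Pi(u',v')\ge\Pi(u,v)$, then $g_{u',v'}(s)\ge g_{u,v}(s)$.
\end{lemma}
\begin{proof}
For $x\in[u',u]$, let $y(x)$ be the smallest $y\ge s$ with $\Pi(x,y)\ge\Pi(u,v)$. This function is continuous and piecewise linear, with $y(u)=v$ and $y(u')\le v'$. We move from $(u,v)$ to $(u',y(u'))$ along its graph and then raise $y$ to $v'$. It suffices to show that $G=(1+\mu)g_{x,y}(s)$ never decreases along this path.

Let $x$ decrease at unit speed on a piece where $y(x)$ has slope $c\ge0$. The point $\sigma_0$ moves away from $s$, so $\ell_s(\sigma_0)$ increases at rate $B$. The points $\sigma_2$ and $\sigma_3$ decrease at speeds $\frac{1+c}2$ and $c$. The point $\sigma_1$ either coincides with $\sigma_0$ or decreases at speed $\frac{1+c}2-\nu\ge0$. A decreasing point lowers $\ell_s$ at a rate of at most $A$ times its speed. Thus $G$ changes at a rate of at least
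\[
B\left(\mu-\frac A2\right)-A\left[\frac{A(1+c)}2-\epsilon+\frac{Bc}2\right]=\mu-A-Ac.
\]
This is nonnegative where $y(x)=s$, since then $c=0$. It is also nonnegative on the level curves of the first term of \eqref{eq:pi2}, where $c=(\mu-A)/A$.

On the remaining piece, the second term is strictly smaller. By \eqref{eq:pi1} and \eqref{eq:param},
\[
0\le y-x<(2-\mu-2\nu)x\le2\nu x.
\]
Hence $\sigma_1=\sigma_0$ and $\nu<\frac12$. The latter implies $q=\frac12$ and $\nu\ge2k$, so $c=\frac{2-k-2\nu}{2+k}\le\frac{2-5k}{2+k}$. Using $\mu\ge A$, the rate is now at least
\begin{align*}
B\left(\mu-\frac A2+\frac12\right)-A\left[\left(A-\frac12\right)\frac{1+c}2+\frac{Bc}2\right]
&=B\mu-A+\frac{3-k}4-\frac{3Ac}4\\
&\ge\frac{3-5k-4k^2}4-\frac{3A(2-5k)}{4(2+k)}\\
&=\frac{kB(1+2k)}{2(2+k)}\ge0.
\end{align*}

Finally, raise $y$ at unit speed. The point $\sigma_3\ge s$ increases $G$ at rate $AB/2$. The two middle points have total weight $A$ and increase at speed at most $\frac12$, so they decrease $G$ at rate at most $AB/2$.
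\end{proof}

\subsection{Maximum Cost: The \textsc{FourPoint} Mechanism}

Call a number $w>u$ \emph{admissible} if
\begin{itemize}
\item[(i)] $\max\{T,\Pi(u,w)\}\le\lambda(w)$, and
\item[(ii)] some served agent $i$ has $s_i\ge w$ and $t_i\ge\Pi(u,w)$.
\end{itemize}
An agent as in (ii) \emph{supports} $w$. Thus each agent can pull the interval toward itself, but only as far as its direct cost allows.

\begin{mechanism}[\textsc{FourPoint}]\label{mec:four}
Let $v$ be the largest admissible number, or $v=u$ if there is none. Draw $\sigma$ from $\Lambda(u,v)$, set $z=\frac2B\max\{0,T-\lambda(u)\}$, and return the pathway $(\sigma,z)$ in the coordinates of the served region.
\end{mechanism}

The point $\sigma$ lies in the span of the served agents. Moreover, $u\le1-T$ and $T\le\frac12$ give $2(T-\lambda(u))\le AT-k\le BT$, so $z\le T$. The output is therefore feasible. We record three further properties.
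\begin{itemize}
\item[(P1)] Every location in the unserved region pays its direct cost. Indeed, if that cost is $t$, the pathway cost is $|t-z|+k(\sigma-z)+1-\sigma\ge t+1-Az-B\sigma$. This is at least $t$ if $z=0$. If $z>0$, then (i) forces $\sigma=v=u$, and $Az+Bu\le AT+B(1-T)\le1$.

\item[(P2)] A location in the served region with direct cost $t$ has pathway cost at least $2T-t$. For $z=0$, this follows from $T\le\lambda(\sigma)$. For $z>0$, it follows from \eqref{eq:cost} with $\sigma=u$, and equality holds for all $s\ge u$.

\item[(P3)] If $v>u$, then $2v\le1+Bu$, and hence $Av\le1$. This is the inequality $D(u,v)\le\lambda(v)$, which follows from (i).
\end{itemize}

\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mec:four} is group strategyproof in expectation.
\end{lemma}
\begin{proof}
Suppose every member of a coalition $S$ strictly gains. Primes denote quantities after the deviation. By (P1), $S$ lies in the region served after the deviation. If this region was originally unserved, then every member has $t\le T'$ and cannot gain, by (P2). So the served region is unchanged and $T'=T$. If $z>0$, then (P2) again rules out a gain. Hence $z=0$. Replacing $z'$ by $0$ can only help the members, so we do so.

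\medskip
\textbf{Case 1: $u'\le u$.}
If $v>u$ and $S$ contains a supporter of $v$, choose such a member. Otherwise choose any member. Let $s=1-t$ be its true location.

First suppose $s>v$. If $v'\le v$, every point of the lottery moves weakly away from $s$. If $v'>v$, then $v'$ is admissible after the deviation, and $w=\min\{s,v'\}>v$ satisfies
\[
\max\{T,\Pi(u,w)\}\le\max\{T,\Pi(u',v')\}\le\lambda(v')\le\lambda(w).
\]
Since $w$ is not admissible at the true profile, $t<\Pi(u,w)\le\lambda(v')$. The member then pays its direct cost at every point of the new lottery. In neither case does it gain.

Now suppose $s\le v$. We may assume $v>u$, since otherwise the member already has its favorite pathway. Put $\bar\sigma=(2s-1)/B$, so that $\lambda(\bar\sigma)=t$. By (P3), $\bar\sigma\le u$. Define
\[
u''=\max\{u',\bar\sigma\},\qquad v''=\max\{v',s\}.
\]
If $u'<\bar\sigma$, then $v'\le s$, because either $v'=u'$ or $2v'\le1+Bu'<2s$. Hence $(u'',v'')$ differs from $(u',v')$ only if $v'\le s$. In that case, the change moves every point toward $s$ without passing it, which can only help the member.

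By (P3), all points of $\Lambda(u'',v'')$ lie in $[\bar\sigma,1/A]$, where the pathway cost is at most $t$. The member's expected cost after the deviation is therefore at least $ks+g_{u'',v''}(s)$. Its truthful expected cost is at most $ks+g_{u,v}(s)$. By Lemma~\ref{lem:mono}, we obtain a contradiction once we show
\begin{equation}\label{eq:goal}
\Pi(u'',v'')\ge\Pi(u,v).
\end{equation}
This is immediate if $v''\ge v$, so assume $v''<v$. Then $s<v$, and by our choice of the member, no supporter of $v$ belongs to $S$. If $u''>u'$, then $(u'',v'')=(\bar\sigma,s)$, and
\[
\Pi(\bar\sigma,s)\ge D(\bar\sigma,s)=\lambda(s)\ge\lambda(v)\ge\Pi(u,v).
\]
If $u''=u'$ and \eqref{eq:goal} fails, some $w\in(v'',v)$ has $\Pi(u',w)<\Pi(u,v)$. This $w$ satisfies (i) after the deviation, and any supporter of $v$ supports it. This contradicts $w>v'$.

\medskip
\textbf{Case 2: $u'>u$.}
An agent at $u$ belongs to $S$. It can gain only if $v>u$ and $v'<v$, since otherwise no point of the lottery moves toward it. By (P3), its cost is then $A\sigma-u$ on both lotteries, so its gain means $\E[\sigma']<\E[\sigma]$.

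Since $\Pi(u',v)\le\Pi(u,v)$, a supporter of $v$ outside $S$ would keep $v$ admissible. Thus $S$ has a member at some $s\ge v$. On both lotteries, its cost is the concave nonincreasing function $\phi(\sigma)=\min\{1-s,s-B\sigma\}$.

Put $\Delta_j=\sigma_j'-\sigma_j$, so that $\Delta_0>0>\Delta_3$. Since $d'<d$ and $\mu-\epsilon=\mu/A\ge1$, equation \eqref{eq:mean} gives
\[
0>(1+\mu)(\E[\sigma']-\E[\sigma])\ge(\mu-\epsilon)\Delta_0+\Delta_3\ge2\Delta_2.
\]
Let $\beta_j$ be the right derivative of $\phi$ at $\sigma_j'$, so that $0\ge\beta_0\ge\beta_1\ge\beta_2\ge\beta_3$. Concavity and the signs of $\Delta_0,\Delta_2,\Delta_3$ yield
\[
\phi(\sigma_j')-\phi(\sigma_j)\ge\beta_j\Delta_j\ge\beta_1\Delta_j\qquad(j=0,1,2,3).
\]
Averaging shows that this member's expected cost changes by at least $\beta_1(\E[\sigma']-\E[\sigma])\ge0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
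For every $n$ and $0\le k<1$, Mechanism~\ref{mec:four} is group strategyproof in expectation and has maximum-cost approximation ratio at most $\max\big\{\frac3{2+k},\frac{5+9k}{3+11k}\big\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gsp}, only the ratio remains. Write $\omega=OPT$. If $z>0$, then (P2) bounds each served agent's cost by $\min\{t,2T-t\}\le T\le\omega$, and the output is optimal. Assume $z=0$, and define
\[
e=\frac{2\omega+Bu}A,\qquad M=\frac{u+e}2,\qquad\text{so that}\qquad \omega=D(u,e)=AM-u=e-BM.
\]
Call an agent \emph{critical} if its direct cost exceeds $\omega$. Only critical agents can pay more than $\omega$, so we may assume that one exists. By Lemma~\ref{lem:opt}, all critical agents are served and lie in $[u,e]$. We also have $v\le e$: if $v>u$, a supporter $i$ gives $D(u,v)\le\min\{t_i,D(u,s_i)\}\le\omega$.

\medskip
\textbf{Case 1: $M\le v$.}
Each critical agent pays at most $\max\{A\sigma-u,e-B\sigma\}=\omega+\ell_M(\sigma)$. Since $\frac{u+v}2\le M\le v$, Lemma~\ref{lem:excess} gives $\E[MC]\le\omega+(\rho-1)\omega$.

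\medskip
In the other cases $M>v$, so $A\sigma-u\le Av-u<\omega$. A critical agent at $s=1-t$ thus pays at most
\begin{equation}\label{eq:far}
\max\bigl\{\omega,\ \min\{t,s-B\sigma\}\bigr\}\le\max\{\omega,\lambda(\sigma)\}.
\end{equation}

\textbf{Case 2: $M>v$ and $\lambda(v)\le\omega$.}
Here $\lambda(\sigma)=\lambda(v)+\frac12\ell_v(\sigma)$, so $MC\le\omega+\ell_v(\sigma)$. Lemma~\ref{lem:excess} gives $g_{u,v}(v)\le(\rho-1)(Av-u)\le(\rho-1)\omega$.

\medskip
\textbf{Case 3: $M>v$ and $\omega<\lambda(v)\le\Pi(u,v)$.}
Both $e-B\sigma$ and $\lambda(u)$ exceed $\omega$, so by \eqref{eq:far} each of them bounds $MC$. The point $\sigma_0$ has weight $\mu-\frac A2\ge\frac B2$. We use the bound $\lambda(u)$ on a portion $\frac B2$ of this weight and the bound $e-B\sigma$ everywhere else. By \eqref{eq:rho}, \eqref{eq:mean}, and the definition of $e$,
\begin{align*}
(1+\mu)\E[MC]&\le(1+\mu)(e-B\E[\sigma])+\frac B2\bigl(\lambda(u)-e+Bu\bigr)\\
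&=(1+\mu)\rho\omega+\frac B4\Bigl[1-4d-(A+4\epsilon)u+4q\min\{d/2,\nu u\}\Bigr].
\end{align*}
Since $q\ge\frac12$, we have $q\min\{d/2,\nu u\}\le\frac d4+(q-\frac12)\nu u$. The bracket is therefore at most $1-3d-(A+2\nu)u$. This is nonpositive, because $\lambda(v)\le\Pi(u,v)$ and \eqref{eq:pi2} give
\[
1\le2\Pi(u,v)+Bv\le3d+(A+2\nu)u.
\]

\textbf{Case 4: $M>v$ and $\max\{\omega,\Pi(u,v)\}<\lambda(v)$.}
A critical agent with $s\le v$ pays at most $\omega$, since $s-B\sigma\le v-Bu\le Av-u$. Consider a critical agent with $s>v$. As $T\le\omega$, condition (i) holds slightly above $v$. The maximality of $v$ therefore forces $t\le\Pi(u,v)$. Using \eqref{eq:pi2} and $\nu\le2\epsilon$, we get
\[
t\le\frac{2+k}2d+(k+\nu)u\le\frac{A+2\mu}A(Ad+ku)=\frac{A+2\mu}A(Av-u).
\]
Also $t<\lambda(v)$, which means $s>t+Bv$. Since $s\le e$,
\[
2\omega\ge As-Bu\ge At+B(Av-u)\ge At\left(1+\frac B{A+2\mu}\right)=\frac{2t}\rho.
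\]
Thus even the direct cost of this agent is at most $\rho\omega$.
\end{proof}

\subsection{A Randomized Maximum-Cost Lower Bound}

We reuse the profiles of \cite[Section 5.1]{CLW}, where the costs of two agents are added with equal weights. Moving $\sigma$ between these agents changes their costs at the different rates $A$ and $B$. Weighting the costs accordingly gives a stronger bound.

\begin{theorem}\label{thm:lower}
For $n\ge2$ and $0\le k<1$, no randomized strategyproof mechanism has a maximum-cost approximation ratio below $\frac3{2+k}$ for all obstacle positions.
\end{theorem}
\begin{proof}
Suppose a mechanism has ratio $\alpha$. Fix $0<\delta<B/8$, put the obstacle at $1-\delta^2/2$, and consider the left-region locations with coordinates $s_j=\delta^2+j\delta$ for $j=0,1,2,3$. Their direct costs exceed $\frac12$. Place two agents at $s_1$ and $s_2$, and all other agents at the facility $0$.

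For any pathway, let $c_j$ be the cost at $s_j$. We claim that
\begin{equation}\label{eq:pointwise}
Bc_1+Ac_2\ge(1+3k)\delta,\qquad
\max\{c_{j-1},c_{j+1}\}\ge\delta+(1-4\delta)c_j\quad(j=1,2).
\end{equation}
If $c_1$ or $c_2$ is a direct cost, then $Bc_1+Ac_2\ge B/2>4\delta$. Otherwise \eqref{eq:cost} gives
\[
Bc_1+Ac_2\ge B(A\sigma-s_1)+A(s_2-B\sigma)=As_2-Bs_1\ge(1+3k)\delta.
\]
The second inequality is from \cite{CLW}, and we recall the argument. Put $t=1-s_j>\frac12$. If $\sigma\ge s_j$, then $c_{j-1}=c_j+\delta$. If $\sigma<s_j$, then $c_{j+1}\ge\min\{t-\delta,c_j+\delta\}$, and $t-\delta\ge\delta+(1-4\delta)t$. Since $c_j\le t$, the claim follows.

Let $E_1$ and $E_2$ be the truthful expected costs of the two agents. If the first agent reports $s_0$, strategyproofness keeps the expected value of $c_1$ at least $E_1$. On that profile, the pathway $(\sigma,z)=(s_1,0)$ shows that $OPT\le\delta+ks_1$. The same reasoning applies when the second agent reports $s_3$ instead. By \eqref{eq:pointwise},
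\begin{align*}
\delta+(1-4\delta)E_1&\le\alpha\bigl(A\delta+k\delta^2\bigr),\\
\delta+(1-4\delta)E_2&\le\alpha\bigl((1+2k)\delta+k\delta^2\bigr).
\end{align*}
Add these with weights $B$ and $A$, use $BE_1+AE_2\ge(1+3k)\delta$, and divide by $\delta$:
\[
2+(1-4\delta)(1+3k)\le\alpha\bigl(A(2+k)+2k\delta\bigr).
\]
Letting $\delta\to0$ gives $3A\le\alpha A(2+k)$.
\end{proof}

\begin{corollary}
For $n\ge2$ and $\frac19\le k<1$, the best maximum-cost approximation ratio of a randomized mechanism is exactly $\frac3{2+k}$, under either SP or GSP in expectation.
\end{corollary}

\section{An Improved Bound for the Real-Line Pathway Model}

In the model of \cite{CW}, a facility is fixed at $0$, agents may report any real number, and the planner adds a pathway of zero cost. Some optimal pathway has the form $(0,a)$ \cite[Section 6]{CLW}. Under such a pathway, an agent at $x$ pays $\min\{|x|,|x-a|\}$. We output only pathways of this form, so our result also applies to the model of \cite{QFL}, where $a$ is a second facility.

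We serve the side containing a report of largest absolute value, breaking ties in favor of the positive side. Reflect the line so that the served side is positive, and put $r=\max_ix_i$ and $T=\max\{0,-\min_ix_i\}$. The argument of Lemma~\ref{lem:opt} gives
\begin{equation}\label{eq:line-opt}
OPT\ge T,\qquad OPT\ge\min\left\{x_i,\frac{r-x_i}2\right\}\quad\text{whenever }x_i\ge0.
\end{equation}

Our mechanism leaves out the agents below a threshold $h$. A distant agent might raise this threshold in order to have another agent left out. To remove the gain, an agent just below the threshold pushes the lottery beyond the farthest report.

\begin{mechanism}[\textsc{Overshoot}]\label{mec:over}
Put $h=\max\{r/3,T\}$. Let $m$ be the largest report in $[0,h]$, or $0$ if there is none. Let $p$ be the smallest report above $h$, or $3h$ if there is none. Set
\[
R=\max\{3h,\tfrac{18}5m\},\qquad L=\max\{\tfrac23R,\,p\}.
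\]
Return $(0,a)$, where $a$ equals $L$, $\frac{L+R}2$, and $R$ with probabilities $\frac3{16}$, $\frac6{16}$, and $\frac7{16}$.
\end{mechanism}

Note that $2h\le L\le R\le\frac{18}5h$ and $r\le R$. Write $F(y)=\E|y-a|$ and $x^+=\max\{x,0\}$. For every $y$,
\begin{equation}\label{eq:F}
F(y)\ge\max\left\{\frac58(R-y),\ \ \frac y8-\frac38\left(p-\frac23\max\{R,y\}\right)^+\right\}.
\end{equation}
For $y\le R$, this follows from $16F(y)\ge3(y-L)+7(R-y)+6\,|y-\frac{L+R}2|$. Equality holds on $[L,R]$, and the first term is the maximum on $[L,\frac{L+R}2]$. Beyond $R$, the function $F$ has slope $1$, while the right-hand side has slope at most $\frac38$.

\begin{lemma}\label{lem:line-sp}
Mechanism~\ref{mec:over} is strategyproof in expectation.
\end{lemma}
\begin{proof}
The argument does not use the tie-breaking rule, so by symmetry consider an agent at $y>0$. Primes denote quantities after its deviation. It can gain only if the positive side is then served and $y>h'$, since all outcomes are at least $2h'$. If the negative side was originally served, then $h'\ge T'\ge y$. We may therefore assume that the positive side is served on both profiles.

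Then $T'\ge T$, so $h'<h$ is possible only if $y=r=3h$. In particular, an agent with $y\le h$ cannot gain. Assume $y>h$, so that $p\le y\le3h$ and the agent does not determine $m$. It follows that $h'\ge h$ implies $R'\ge R$.

If $y<L$, then $L=\frac23R<3h$, and hence $h'\ge h$. Thus $R'\ge R$ and $L'\ge L$, and all three points move weakly away from $y$.

Now let $y\ge L$. Since $R\le\frac32y$, the equality case of \eqref{eq:F} bounds the truthful cost by $F(y)\le\frac5{16}y$. If $R'\ge2y$, the deviation costs at least $\frac7{16}y$. Otherwise it costs $F'(y)=\E|y-a'|$, and we must show $F'(y)\ge F(y)$.

\medskip
\textbf{Case 1: $\max\{R',y\}<R$.}
Then $h'<h$ and $y=3h$, so $R=\frac{18}5m\le\frac65y$ and $F(y)\le y/8$. Since $R'<R$, the report $m$ lies above $h'$. Hence $p'\le m\le y/3$, and \eqref{eq:F} gives $F'(y)\ge y/8$.

\medskip
\textbf{Case 2: $\max\{R',y\}\ge R$.}
Either $R'\ge R$ or $y=R$, so $F'(y)\ge\frac58(R-y)$. If $p=y$, then $y=L$, and this is already $F(y)$. Otherwise $p$ is the report of another agent. If $p>h'$, then $p'\le p$, so the second term of \eqref{eq:F} does not decrease. If $p\le h'$, then $R'\ge\frac{18}5p\ge\frac65y$. The first term of \eqref{eq:F} now gives $F'(y)\ge y/8$, which is at least the second term at the true profile.
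\end{proof}

\begin{theorem}\label{thm:line}
For every $n$, Mechanism~\ref{mec:over} is strategyproof in expectation and is a $\frac{13}8$-approximation for maximum cost in the real-line pathway model. The same holds for facility location on a line with one prelocated facility.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:line-sp} gives strategyproofness. Since $m\le T$ or $m\le r/3$, inequality \eqref{eq:line-opt} gives $m\le OPT$. So every agent with $x_i\le h$ pays at most $OPT$. We may assume that some agent lies above $h$. All such agents lie in $[p,r]$.

Suppose $R=r$. Then $p>r/3$, so $OPT\ge\frac{r-p}2$. With $y=\frac{p+r}2$, we have $MC\le OPT+|y-a|$. Since $L\le y\le\frac{L+R}2$,
\[
\E[MC]\le OPT+F(y)=OPT+\frac58\cdot\frac{r-p}2\le\frac{13}8OPT.
\]

Suppose $R>r$. Then $R=\max\{3T,\frac{18}5m\}\le\frac{18}5OPT$. If $L=p$, every agent above $h$ pays at most $R-L\le R/3\le\frac65OPT$. Otherwise $L=\frac23R$ and $\E[a]=\frac78R$. Every agent pays at most $\max\{T,\frac a2,R-a\}=\frac a2$, so
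\[
\E[MC]\le\frac7{16}R\le\frac{63}{40}OPT\le\frac{13}8OPT.\qedhere
\]
\end{proof}

\section{Conclusion}

In the obstacle model with $n\ge2$ and $k\ge\frac19$, both randomized maximum-cost bounds of Chan, Lin, and Wang can be moved to $\frac3{2+k}$ and no further. Randomization improves on the deterministic optimum for every $k\in[0,1)$. On the real line, the best randomized ratio now lies between the lower bound $\frac32$ of \cite{CW} and $\frac{13}8$.

We have not determined the ratio for $k<\frac19$, and we do not know whether this threshold is inherent to the problem. Mechanism~\ref{mec:over} does not transfer directly to the obstacle model at $k=0$, because the segment may leave no room to build beyond the farthest agent. Our lower bound also places the obstacle near one end of the segment, so the best ratio for a fixed obstacle remains open.

\end{document}
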